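# A short proof of the bounds on the relative strength of two-row intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awate, Cornuéjols, Guenin and Tunçel studied mixed integer sets with rational data given by two equations in two free integer variables and any number of nonnegative continuous variables. They showed that for Type 2 triangle cuts, for Type 3 triangle cuts and for quadrilateral cuts, the worst-case ratio between the closure and the integer hull lies between 9/8 and 3/2. For splits and Type 1 triangles it is infinite. We give a short proof of this theorem. The new step is to deform a lattice-free polygon by adding a linear function to its gauge. The bound 3/2 is then the sum of three linear inequalities for a triangle, and of two for a quadrilateral.

## 1 Introduction

This paper concerns the mixed integer set

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^2,\qquad s\in\mathbb R^k_+, \tag{1}$$

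where $f\in\mathbb Q^2\setminus\mathbb Z^2$ and $\Gamma=(r^1,\dots,r^k)$ is a list of $k\ge1$ nonzero vectors in $\mathbb Q^2$. Its *integer hull* $\mathrm R(f;\Gamma)$ is the convex hull of the vectors $s$ that occur in solutions of (1). Andersen, Louveaux, Weismantel and Wolsey [1] introduced the model in order to derive cutting planes from two rows of a simplex tableau.

The nontrivial constraints of $\mathrm R(f;\Gamma)$ fall into five families, and one may ask how much is lost by keeping only one family. Basu, Bonami, Cornuéjols and Margot [6] proved that triangles lose a factor of at most 2, as do quadrilaterals, while splits can lose an arbitrarily large factor. Awate [3] lowered the bound for quadrilaterals to 1.71. Awate, Cornuéjols, Guenin and Tunçel [4] then obtained the bounds that we reprove here. For more than two rows, see [2].

### 1.1 The five families of constraints

A set $B\subseteq\mathbb R^2$ is *lattice-free* if it is closed and convex, and its interior is nonempty and disjoint from $\mathbb Z^2$. When $f$ is interior to $B$, the *gauge*

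$$\psi_B(r)=\inf\{\lambda>0: f+r/\lambda\in B\}$$

is nonnegative, positively homogeneous and subadditive. The *intersection cut* [5] of $B$ is

$$\sum_{j=1}^k\psi_B(r^j)s_j\ge1 .$$

Enlarging $B$ decreases its gauge and so strengthens its cut. We rely on two standard theorems and on Pick's formula.

**Theorem 1.1** (see [9]). *A vector $s\in\mathbb R^k_+$ belongs to $\mathrm R(f;\Gamma)$ if and only if it satisfies the cut of every lattice-free set with $f$ in its interior.*

This includes the case $\mathrm R(f;\Gamma)=\emptyset$. There the $r^j$ are parallel to a line through $f$ that misses $\mathbb Z^2$, and a strip around this line gives the cut $0\ge1$.

**Theorem 1.2** ([13], [11]; see also [7]). *Every lattice-free set lies in an inclusionwise maximal one. A lattice-free polygon is maximal exactly when each edge has an integral point in its relative interior. The maximal lattice-free sets in the plane form the following families.*

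- $\mathrm S$, *the splits: the strips $c\le a^Tx\le c+1$, with $a\in\mathbb Z^2$ primitive and $c\in\mathbb Z$.*
- $\triangle_1$, *the Type 1 triangles: the vertices are integral, and the relative interior of each edge has exactly one integral point.*
- $\triangle_2$, *the Type 2 triangles: one edge has at least two integral points, the opposite vertex is fractional, and the relative interior of each other edge has exactly one integral point.*
- $\triangle_3$, *the Type 3 triangles: there are just three integral points, one in the relative interior of each edge.*
- $\square$, *the quadrilaterals: there are just four integral points, one in the relative interior of each edge, and they span a parallelogram of area 1.*

We call splits, Type 1 triangles and Type 2 triangles *basic sets*.

By a *change of coordinates* we mean an affine map that permutes $\mathbb Z^2$. Such a map preserves each family. It also preserves all cuts, provided we apply it to $f$ and apply its linear part to $\Gamma$.

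### 1.2 Measuring a relaxation

Let $\mathcal L$ be one of the five families. Its *closure* $\mathcal L(f;\Gamma)$ consists of the $s\in\mathbb R^k_+$ that satisfy the cuts of all members of $\mathcal L$ having $f$ in their interior. As in [12], [6] and [4], its worst-case strength is

$$\rho[\mathcal L,\mathrm R]=\sup_{f,\Gamma}\ \inf\{\lambda>0:\ \lambda\,\mathcal L(f;\Gamma)\subseteq \mathrm R(f;\Gamma)\},$$

where $\inf\emptyset=+\infty$ and the supremum is over all instances of (1).

### 1.3 The main result and the idea of the proof

**Theorem 1.3** ([4]; the first column is from [6]). *The quantities $\rho[\mathcal L,\mathrm R]$ obey the bounds in Table 1.*

| $\mathcal L$ | $\mathrm S$ | $\triangle_1$ | $\triangle_2$ | $\triangle_3$ | $\square$ |
|---|---|---|---|---|---|
| Lower bound | $+\infty$ | $+\infty$ | $9/8$ | $9/8$ | $9/8$ |
| Upper bound | $+\infty$ | $+\infty$ | $3/2$ | $3/2$ | $3/2$ |

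*Table 1: Bounds on $\rho[\mathcal L,\mathrm R]$.*

Most of the work in [4] goes into the bound $3/2$. The problem is first reduced to a semi-infinite linear program whose rays point to the vertices of a quadrilateral or a Type 3 triangle. These polygons are parametrized by the slopes of their edges. Dual solutions are found for four linear programs, according to the polygon and the position of $f$. Their values are then estimated by minimizing rational functions of six and five variables.

We replace these steps by one lemma, which applies to both kinds of polygon and to every position of $f$. Suppose that a point $s$ of the Type 2 closure gives the value $\sigma<1$ to the left side of a Type 3 cut, and let $\bar x=f+\sum_j r^js_j$. The lemma shows that each barycentric coordinate of $\bar x$, with respect to the three integral points of the triangle, is at least $1-\sigma$. These coordinates sum to 1, so $\sigma\ge2/3$.

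The lemma is proved by a deformation in which two edges turn about their integral points. Small tilts of this kind were used in [10] and [8] to study the facets of $\mathrm R(f;\Gamma)$. Here the motion comes from adding a linear function to the gauge, and it continues until the polygon fits in a basic set. The limiting arguments of Section 2 and the examples of Section 5 follow [6] and [4], and we include their proofs.

### 1.4 Organization of the paper

Section 2 establishes the inclusions between closures.

**Theorem 1.4.** *For every instance of (1), each point of $\triangle_2(f;\Gamma)$, $\triangle_3(f;\Gamma)$ or $\square(f;\Gamma)$ satisfies the cuts of all basic sets with $f$ in their interior.*

Section 3 contains the deformation lemma, and Section 4 deduces the upper bound from it.

**Theorem 1.5.** *For every instance of (1), $\frac32\,\triangle_2(f;\Gamma)\subseteq\mathrm R(f;\Gamma)$.*

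By Theorem 1.4, both $\triangle_3(f;\Gamma)$ and $\square(f;\Gamma)$ are subsets of $\triangle_2(f;\Gamma)$. Hence Theorem 1.5 gives the second row of Table 1. Section 5 proves the first row.

## 2 Inclusions between the closures

For real $p,q$ with $p+q>0$, define the triangle

$$T(p,q)=\{x:\ x_1+px_2\ge0,\ \ x_1-qx_2\le1,\ \ x_2\le1\}.$$

Its top edge is $[-p,1+q]\times\{1\}$, and its other edges pass through $(0,0)$ and $(1,0)$. If $p,q>0$, its interior is covered by the strips $0<x_1<1$ and $0<x_2<1$, and it is of Type 2.

*Proof of Theorem 1.4.* If $B$ is given by finitely many inequalities $a_i^Tx\le b_i$, all strict at $f$, then

$$\psi_B(r)=\max\Big\{0,\ \max_i\frac{a_i^Tr}{b_i-a_i^Tf}\Big\}.$$

This is continuous in the $a_i$ and $b_i$, so the validity of a cut is preserved under limits of these coefficients. It therefore suffices to prove the following two statements.

*(a) In suitable coordinates, every basic set is a limit of triangles $T(p,q)$ with $p,q>0$.*

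Dividing the first two inequalities of $T(p,p)$ by $p$ and letting $p\to\infty$ gives the split $0\le x_2\le1$.

In a triangle of Type 1 or 2, take two consecutive integral points on one edge, and the unique integral points in the relative interiors of the other two edges. These four points span a quadrilateral with no further integral point. By Pick's formula any three of them span area $1/2$, so the quadrilateral is a parallelogram of area 1. Choose coordinates in which it is $[0,1]^2$, with the first two points on top. The triangle is then $T(p,q)$ with $p,q\ge0$, which proves (a).

*(b) For $p,q>0$, the triangle $T(p,q)$ is a limit of members of $\square$, and also of members of $\triangle_3$.*

Replace $x_2\le1$ by the two inequalities $x_2\le1+\epsilon x_1$ and $x_2\le1+\epsilon(1-x_1)$, where $\epsilon>0$. The interior is still covered by the two strips, and each edge has a corner of $[0,1]^2$ in its relative interior. This gives a member of $\square$.

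For $\triangle_3$ we may assume $q\notin\mathbb Z$, by density. Put $n=\lfloor1+q\rfloor$ and replace $x_2\le1$ by $x_2\le1+\epsilon(x_1-n)$. For small $\epsilon>0$ no integral point is gained. Those that remain are $(0,0)$, $(1,0)$ and $(n,1)$, one in the relative interior of each edge. This gives a member of $\triangle_3$. ∎

We will recognize subsets of basic sets as follows.

**Remark 2.1.** *Suppose an edge $E$ of a lattice-free polygon contains two integral points, at least one of them in its relative interior. Then the polygon lies in a basic set.*

*Proof.* Let $M$ be a maximal lattice-free set containing the polygon. An integral point in the relative interior of $E$ lies on an edge of $M$, and that edge must then contain all of $E$. No edge of a member of $\triangle_3$ or $\square$ contains two integral points, so $M$ is basic. ∎

## 3 Deforming a lattice-free polygon

Throughout this section and the next, $B$ is a member of $\triangle_3$ or $\square$ with $f$ in its interior, and $s\in\triangle_2(f;\Gamma)$. We write

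$$\psi=\psi_B,\qquad \sigma=\sum_{j=1}^k\psi(r^j)s_j,\qquad \bar x=f+\sum_{j=1}^k r^js_j .$$

The polygon $P=\operatorname{conv}(B\cap\mathbb Z^2)$ is a triangle of area $1/2$ or a parallelogram of area 1. A *height function* is an affine function that vanishes on a side of $P$ and has maximum 1 on $P$.

**Lemma 3.1.** *Assume $\sigma<1$. Let $\phi$ be a height function, and let $\tau>0$ satisfy*

$$\psi(x-f)+\tau\phi(x)\ge1\quad\text{whenever }\phi(x)\ge1. \tag{2}$$

*Then $\tau\phi(\bar x)\ge1-\sigma$.*

*Proof.* Choose coordinates in which $\phi(x)=x_2$ and the corresponding side of $P$ joins $z=(0,0)$ to $z'=(1,0)$. Define

$$F_t(x)=\psi(x-f)+tx_2,\qquad B_t=\{x:F_t(x)\le1\}.$$

Thus $B_0=B$. Fix the largest $t\in[0,\tau]$ such that $F_t\ge1$ on $\mathbb Z^2$. It exists because this condition is closed and holds at $t=0$.

We first find the cut of $B_t$. Put $g(r)=\psi(r)+tr_2$, so that $F_t(f+r)=tf_2+g(r)$. For integral $r$, subadditivity gives

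$$1\le F_t(z+r)\le F_t(z)+g(r)=1+g(r).$$

By homogeneity and continuity, $g\ge0$ everywhere, so $f$ minimizes $F_t$. The point $(\frac12,0)$ is interior to $B$, whence $tf_2=F_t(f)\le F_t(\frac12,0)<1$. Therefore $B_t$ is lattice-free, has $f$ in its interior, and has gauge $g/(1-tf_2)$. Its cut, evaluated at $s$, reads $\sum_j g(r^j)s_j\ge1-tf_2$, that is,

$$t\bar x_2\ge1-\sigma. \tag{3}$$

Since $1-\sigma>0$ and $0\le t\le\tau$, inequality (3) implies the lemma. By Theorem 1.4, it remains to show that $B_t$ lies in a basic set.

If $B_t$ is unbounded, it lies in a split by Theorem 1.2. So assume it is bounded. The functions $g$ and $\psi$ have the same cones of linearity, so $B_t$ is obtained from $B$ by sliding the vertices along their rays from $f$. As $F_t=F_0$ on the line $x_2=0$, the points $z,z'$ still lie in the relative interiors of two adjacent edges $E,E'$ of $B_t$. The corresponding edges of $B$ meet at its lowest vertex, which is below this line. That vertex belongs to $B_t$, so it can only have slid away from $f$, and hence downward. Thus $E$ and $E'$ meet at a point $v$ with $v_2<0$, and

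$$B_t\cap\{x:x_2\le0\}=\operatorname{conv}\{z,z',v\}. \tag{4}$$

**Case 1: $t<\tau$.** Because $B_t$ is bounded, $g(r)\ge c\|r\|$ for some $c>0$. So all sets $B_{t'}$ with $t'$ near $t$ lie in a fixed ball, and only finitely many integral points can prevent $t$ from increasing. Those with $x_2\ge0$ never do. By the maximality of $t$, some integral point $w$ with $w_2<0$ has $F_t(w)=1$. By (4), $w$ lies on $E$ or $E'$, and Remark 2.1 applies to $B_t$.

**Case 2: $t=\tau$.** By (2), the interior of $B_t$ lies below the line $x_2=1$. This line and the lines through $E$ and $E'$ bound a triangle $T(p,q)\supseteq B_t$, which is lattice-free by (4). Its top edge has length $1+p+q>1$, and so has an integral point $(n,1)$ in its relative interior.

If this were the only integral point of that edge, we would have $n-1<-p$ and $1+q<n+1$. Equivalently, $p<1-n<1-q$, which puts $(1-n,-1)$ in the interior of $T(p,q)$. This is impossible, so Remark 2.1 applies to $T(p,q)$. ∎

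## 4 Upper bound for $\rho[\triangle_2,\mathrm R]$

*Proof of Theorem 1.5.* Let $s\in\triangle_2(f;\Gamma)$. By Theorems 1.1, 1.2 and 1.4, we need only show that $\sigma\ge2/3$ for each $B$ as in Section 3. We may assume $\sigma<1$.

**Case 1: $B$ is a Type 3 triangle.** Since $\psi\ge0$, condition (2) holds with $\tau=1$. So each of the three height functions satisfies $\phi(\bar x)\ge1-\sigma$. They are the barycentric coordinates of $P$, and adding gives

$$1\ge3(1-\sigma).$$

**Case 2: $B$ is a quadrilateral.** Choose coordinates with $P=[0,1]^2$. We claim that $-1\le x_i\le2$ holds on $B$ for $i=1$ or for $i=2$. Otherwise, after reflections of the square, $B$ contains points $u,w$ with $u_1>2$ and $w_2>2$. The edge of $B$ through a corner of $P$ has the other corners strictly on its inner side. Hence the edges through $(1,0)$ and $(0,1)$ force $u_2>0$ and $w_1>0$. Both coordinates of $(u+w)/2$ then exceed 1, which the edge through $(1,1)$ forbids.

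For this $i$, let $\phi$ be $x_i$ or $1-x_i$, and set $\tau=1/(2-\phi(f))>0$. Since $\phi\le2$ on $B$, we have $\psi(x-f)\ge\tau(\phi(x)-\phi(f))$ for all $x$. When $\phi(x)\ge1$, this gives

$$\psi(x-f)+\tau\phi(x)\ge\tau\big(2\phi(x)-\phi(f)\big)\ge1,$$

which is (2). Lemma 3.1 now yields

$$\bar x_i\ge(2-f_i)(1-\sigma),\qquad 1-\bar x_i\ge(1+f_i)(1-\sigma).$$

Their sum is again $1\ge3(1-\sigma)$. ∎

## 5 Lower bounds

**Theorem 5.1.** $\rho[\mathrm S,\mathrm R]=\rho[\triangle_1,\mathrm R]=+\infty$.

*Proof.* Let $f=(\frac12,0)$.

For splits, take a positive integer $N$ and let $r^1=(N+\frac12,1)$ and $r^2=(-N-\frac12,1)$. The cut of $T(N,N)$ is $s_1+s_2\ge1$. A split $c\le a^Tx\le c+1$ with $f$ in its interior has $a_1$ odd, and its gauge is $2|a^Tr|$. The two coefficients of its cut thus sum to at least $2|a^T(r^1-r^2)|\ge4N+2$. So $\frac1{4N+2}(1,1)\in\mathrm S(f;\Gamma)$, and $\rho[\mathrm S,\mathrm R]\ge2N+1$ for every $N$.

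For Type 1 triangles we use the instance $r^1=(1,0)$, $r^2=(0,1)$ of [4]. The split $0\le x_1\le1$ gives the cut $2s_1\ge1$. A Type 1 triangle has area 2 by Pick's formula. Its horizontal width is at least 2, because its vertices and edge midpoints are integral. Its vertical chords therefore have length at most 2, and its gauge at $r^2$ is at least $1/2$. Thus $(0,2)\in\triangle_1(f;\Gamma)$, but no multiple of $(0,2)$ lies in $\mathrm R(f;\Gamma)$. ∎

The two instances in the next proof come from [4], as does the calculation for the first. The same calculation also settles the second, which removes a case distinction made there.

**Theorem 5.2.** $\rho[\mathcal L,\mathrm R]\ge9/8$ *for* $\mathcal L=\triangle_2,\triangle_3,\square$.

*Proof.* Consider the following two instances, each with an auxiliary number $\lambda$.

| $k$ | $f$ | $r^1,\dots,r^k$ | $\lambda$ |
|---|---|---|---|
| 3 | $(\frac13,\frac13)$ | $(1,-1),\ (0,1),\ (-1,0)$ | $2/3$ |
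| 4 | $(\frac12,\frac12)$ | $(0.9,0.3),\ (-0.3,0.9),\ (-0.9,-0.3),\ (0.3,-0.9)$ | $5/9$ |

Read indices modulo $k$. The points $z^j=f+\frac23r^j+\frac13r^{j+1}$ are integral and lie on the boundary of the polygon $f+\operatorname{conv}\Gamma$. This polygon lies in $(-1,2)^2$, and for $k=3$ it misses $(1,1)$. So it is lattice-free, and $\sum_js_j\ge1$ is valid for $\mathrm R(f;\Gamma)$.

Let $M$ be a member of $\square$ if $k=3$, and a maximal lattice-free triangle if $k=4$, with $f$ in its interior. It suffices to show that the vector with all entries $8/(9k)$ satisfies the cut of $M$. With $e_j=\psi_M(r^j)-1$, this means $\sum_je_j\ge k/8$. Since $z^j$ is not interior to $M$, convexity of the gauge gives

$$2e_j+e_{j+1}\ge0\quad\text{for all }j. \tag{5}$$

**Claim.** *One of the points $u^j=f+\lambda r^j$ is not interior to $M$.*

For $k=4$, each side of $[0,1]^2$ contains some $u^j$, and both diagonals contain $f$. The complement of the interior of $M$ is a union of three half-planes. One of them contains two corners of the square, and hence the segment joining them. This segment cannot contain $f$, so it contains some $u^j$.

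For $k=3$, suppose all the $u^j$ are interior to $M$, and put $x_0=1-x_1-x_2$. Take $a\ne0$ with $a^T(x-z^1)\le0$ on $M$, where $z^1=(1,0)$. This inequality is strict at $u^1=(1,-\frac13)$ and $u^2=(\frac13,1)$, so $a_1>a_2>0$. Since

$$a^T(x-z^1)=(a_1-a_2)(x_1-1)-a_2x_0,$$

the cone $\{x:x_1\ge1,\ x_0\le0\}$ meets $M$ at most in $z^1$. The instance is invariant under cyclic shifts of $(x_0,x_1,x_2)$, so each of the three cones $\{x:x_i\ge1,\ x_{i-1}\le0\}$ contains at most one point of $M$. These cones cover $\mathbb Z^2$, because three integers with sum 1 include a positive one and a nonpositive one. But $M$ has four integral points. This contradiction proves the claim.

After a cyclic shift of the indices, the claim gives $e_k\ge1/\lambda-1$. That is, $e_3\ge1/2$ in the first instance and $e_4\ge4/5$ in the second. By (5) we obtain, respectively,

$$\sum_{j=1}^3e_j=\tfrac12(2e_1+e_2)+\tfrac14(2e_2+e_3)+\tfrac34e_3\ \ge\ \tfrac38,$$

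$$\sum_{j=1}^4e_j=\tfrac12(2e_1+e_2)+\tfrac14(2e_2+e_3)+\tfrac38(2e_3+e_4)+\tfrac58e_4\ \ge\ \tfrac48 .$$

In both instances $\sum_je_j\ge k/8$, as required. ∎

This completes the proof of Theorem 1.3.

## 6 Concluding remarks

For Type 3 triangles we applied Lemma 3.1 with $\tau=1$, which uses nothing about the shape of the triangle. For a particular triangle, a smaller $\tau$ gives more. In the first instance of Theorem 5.2, each height function equals $1/3$ at $f$ and is at most $4/3$ on $f+\operatorname{conv}\Gamma$, so (2) holds with $\tau=1/3$. The three inequalities then add up to $\sigma\ge8/9$. The point $\frac8{27}(1,1,1)\in\square(f;\Gamma)\subseteq\triangle_2(f;\Gamma)$ attains this value, so the lemma is tight there.

We have not determined the exact value of $\rho[\triangle_2,\mathrm R]$, a question raised in [4].
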